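\documentclass[12pt,notitlepage]{article}
\usepackage[top=1in,left=1.25in,right=1.25in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\smallskip\noindent {\bf #1.}}
\newcommand{\rank}{\operatorname{\mathsf{rank}}}
\newcommand{\select}{\operatorname{\mathsf{select}}}
\newcommand{\access}{\operatorname{\mathsf{access}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Simpler Parallel Construction of Binary Wavelet Trees and Rank/Select Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shun gave two bounds for constructing wavelet trees by parallel integer
sorting, one work-efficient and the other of polylogarithmic depth. We
prove both with a single deterministic algorithm that uses only prefix
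sums and table lookup. For a sequence of length $n$ over
$[0,\ldots,\sigma-1]$, where $2\le\sigma\le n$, it builds the balanced
binary wavelet tree in $O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$ work
and $O(\log n\lceil\log\sigma/\sqrt{\log n}\rceil)$ depth, assuming
$\Theta(\log n)$-bit words and concurrent reads. It is thus
work-efficient and of polylogarithmic depth at once. The bounds include
the succinct binary rank and select structures, for which we also give
a short construction.
\end{abstract}

\section{Introduction}
A \emph{wavelet tree}, due to Grossi et al.~\cite{GGV}, represents a
sequence of $n$ symbols from an alphabet of size $\sigma$ by a tree of
bitstrings, and answers access, rank, and select queries in
$O(\log\sigma)$ time. Navarro~\cite{Navarro} surveys its uses in text
indexing and geometry. Throughout, the alphabet is
$[0,\ldots,\sigma-1]$ with $2\le\sigma\le n$, logarithms are binary, and
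\[
\lambda=\lceil\log\sigma/\sqrt{\log n}\rceil .
\]

Following the definition builds the tree in $O(n\log\sigma)$ work.
Babenko et al.~\cite{BGKS} and Munro et al.~\cite{MNV} lowered this to
$O(n\lambda)$ by packing short integers into words. Parallel algorithms
with $O(n\log\sigma)$ work were given by Fuentes-Sep\'ulveda et
al.~\cite{FEFS}, Shun~\cite{Shun15}, Labeit et al.~\cite{LSB}, and
Fischer et al.~\cite{FKL}. Shun~\cite{Shun} parallelized the packed
algorithm. His main result~\cite[Theorem~4.1]{Shun} is the pair of
bounds in Table~\ref{table:bounds}, and he asked whether $O(n\lambda)$
work and polylogarithmic depth can be achieved together for all $\sigma$.

Shun's proof has three components. Packed lists produce the bitstrings,
several levels at a time. A stable parallel integer sort carries the
full symbols down to the next such group of levels; the two bounds use
different sorting algorithms and different parameters, and the first
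rests on~\cite{Raman} or~\cite{Bhatt}. Finally, Clark's select
structure~\cite{Clark} is built by separate procedures for its long and
short ranges and sub-ranges.

This paper gives a simpler proof, in which the first component does the
job of the second. To descend $t\le\lceil\sqrt{\log n}\rceil$ levels,
we cut the sequence at a node into blocks of length $2^t$. A position in
a block has only $t$ bits, so it can travel through the packed lists
behind the $t$ relevant bits of its symbol. After $t$ levels those bits
are used up, and the positions that remain say which symbols reach each
node. No sorting subroutine is called. The algorithm is deterministic
and takes $O(n\lambda)$ work and $O(\lambda\log n)$ depth with
$\Theta(\log n)$-bit words and concurrent reads
(Theorem~\ref{thm:main}). This implies both of Shun's bounds and answers
his question. We also replace the third component: rank and select both
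follow from one lemma on storing non-decreasing sequences. The only
result we use without proof is parallel prefix sum. The tree variants
and the multiary rank and select structures of~\cite{Shun} are not
treated here.

The ingredients have precedents. The splitting of packed lists comes
from~\cite{BGKS,MNV}, and its parallelization by prefix sums
from~\cite{Shun}. Building trees on pieces of the input and joining them
node by node is domain decomposition~\cite{FEFS,LSB,Shun}, which we
apply afresh to each group of levels. Working on small groups of keys,
so that keys and addresses can be packed together, is an idea from
parallel integer sorting; see Albers and Hagerup~\cite{AH} and Han and
Shen~\cite{HS}. Our observation is that, with such addresses, the
splits already needed for the bitstrings do all of the sorting. The
reduction from select to rank that we use appears in Kim et
al.~\cite{KNKP} and in Baumann and Hagerup~\cite{BH}, whose sequential
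construction has the same work and index size as ours.

\begin{table}[t]
\small
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\toprule
Algorithm & Work & Depth\\
\midrule
Sequential~\cite{BGKS,MNV} & $O(n\lambda)$ & --\\
\cite{Shun15,LSB} & $O(n\log\sigma)$ & $O(\log n\log\sigma)$\\
\cite[Theorem 4.1]{Shun}$^\dag$ &
$O(n\log\log n\lceil\frac{\log\sigma}{\sqrt{\log n\log\log n}}\rceil)$ &
$O(\log n\log\sigma)$\\
\cite[Theorem 4.1]{Shun} & $O((n/\epsilon)\lambda)$ & $O((n^\epsilon/\epsilon)\lambda)$\\
\textbf{This paper} & $O(n\lambda)$ & $O(\lambda\log n)$\\
\bottomrule
\end{tabular}
\caption{Bounds for building a balanced binary wavelet tree, where
$\lambda=\lceil\log\sigma/\sqrt{\log n}\rceil$ and $0<\epsilon<1$ is a
constant. $^\dag$Needs randomization or super-linear space.}
\label{table:bounds}
\end{table}

\section{Preliminaries}\label{sec:prelims}
We use the \emph{work-depth model}~\cite{JaJa} with concurrent reads and
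exclusive writes: \emph{work} counts operations and \emph{depth} counts
parallel steps. \emph{Work-efficient} here means matching the work of
the sequential algorithms~\cite{BGKS,MNV}. A word has $\Theta(\log n)$
bits, and at least $\log n$. Arithmetic, shifts, and bitwise operations
on $O(\log n)$-bit integers take constant work. The \emph{prefix sums}
of $k$ such integers can be computed in $O(k)$ work and $O(\log(k+1))$
depth~\cite{JaJa}. As usual, a prefix sum over the sizes of independent
sub-problems assigns them their processors and memory. We fix
\[
\tau=\lceil\sqrt{\log n}\rceil,\qquad
w=\lfloor(\log n)/2\rfloor,\qquad
h=\lceil\log\sigma\rceil,
\]
and assume $2\tau\le w$, which fails only for inputs of bounded size.

Positions are numbered from $0$. For a sequence $X$, the query
$\access(X,i)$ asks for $X[i]$, $\rank_c(X,i)$ for the number of $c$'s
among $X[0],\ldots,X[i]$ (zero if $i=-1$), and $\select_c(X,i)$ for the
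position of the $i$'th $c$.

We regard symbols as bitstrings of equal length, most significant bit
first. Let $B(X)$ be the string of first bits of the symbols of $X$. For
a bitstring $u$, let $X_u$ be the sub-sequence of the symbols that begin
with $u$, \emph{with that prefix deleted} from each. Writing
concatenation as juxtaposition, we have
\begin{equation}\label{eq:basic}
(X_u)_v=X_{uv},\qquad (XY)_u=X_uY_u,\qquad B(XY)=B(X)B(Y).
\end{equation}
The input $S$ is a sequence of $n$ symbols of $h$ bits. Its
\emph{wavelet tree} has a node at level $|u|$ for every bitstring $u$
with $|u|<h$, whose children, above the last level, are $u0$ and $u1$.
Node $u$ stores $B(S_u)$ and supports rank and select on it in constant
work; nodes with an empty bitstring may be ignored. As in~\cite{Shun},
the bitstrings and their rank/select structures must fit in
$nh+o(n\log\sigma)$ bits, apart from $O(\sigma\log n)$ bits of pointers.
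We keep node $u$ at the array index with binary representation $1u$.
Note that $2^h<2n$.

\myparagraph{Lookup tables} A \emph{chunk} is a string of at most $w$
bits. Consider a function of a chunk and $O(1)$ integers in $[0,w]$ that
can be evaluated sequentially in $O(\log n)$ steps. Evaluating it on all
arguments in parallel gives a table in $\sqrt n\log^{O(1)}n$ work and
space and $O(\log n)$ depth. We use a constant number of such tables,
built once at the start.

\myparagraph{Concatenation} Bitstrings are stored \emph{packed} in
consecutive words, so any $O(\log n)$ consecutive bits can be read in
constant work. To concatenate a list of bitstrings, we find the position
of each in the output by a prefix sum, and cut the strings at the word
boundaries of the output. A string of length $\ell$ yields at most
$2+\ell/\log n$ fragments, and a second prefix sum lists all fragments
in order. Each is shifted to its final place within an otherwise zero
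word. The fragments of one output word form a run in the list, whose
ends are detected by comparing neighbors. They occupy disjoint bits, so
the word is their sum. A third prefix sum, over the shifted fragments as
integers, thus gives each output word by one subtraction. We have proved
the following.

\begin{lemma}\label{lem:concat}
Any $k\ge1$ packed bitstrings, possibly empty, of total length $L$,
where $k+L\le n^{O(1)}$, can be concatenated in $O(k+L/\log n)$ work and
$O(\log(k+L+1))$ depth.
\end{lemma}

The lemma also applies to arrays of words, viewed as bitstrings.

\section{Review of the Sequential Algorithm}\label{sec:review}
The algorithm of Babenko et al.~\cite{BGKS} computes $S_u$ in full only
at the \emph{big nodes}, those whose level is divisible by $\tau$. It
gets from one level of big nodes to the next by a sequential
distribution into buckets. This is the step that~\cite{Shun} replaces by
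parallel sorting, and that we will omit.

The bitstrings in between depend only on the first $\tau$ bits of the
symbols at a big node. These are kept in a \emph{packed list}, meaning
the packed concatenation of its entries. The list is pushed down the
tree by \emph{splits}, where a split turns a packed list $X$ into $B(X)$
and the packed lists $X_0$ and $X_1$.

A split parallelizes directly. Let $X$ have $m$ entries of $b$ bits,
with $2\le b\le w$. We cut it into $O(1+mb/\log n)$ chunks of
$\lfloor w/b\rfloor$ entries, the last possibly shorter, and split each
chunk by a table lookup. By~\eqref{eq:basic}, three applications of
Lemma~\ref{lem:concat} assemble the results, with the following cost.

\begin{lemma}\label{lem:split}
A packed list of $m\le n$ entries of $b$ bits, where $2\le b\le w$, can
be split in $O(1+mb/\log n)$ work and $O(\log(2+mb))$ depth.
\end{lemma}

\section{Parallel Wavelet Tree Algorithm}\label{sec:wt}
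Let $1\le t\le\tau$, and let $X$ be a sequence of symbols of at least
$t$ bits, stored one per word. To \emph{descend $t$ levels} from $X$ is
to compute the packed bitstring $B(X_u)$ for every $u$ with $|u|<t$, and
the sequence $X_u$, one symbol per word, for every $u$ with $|u|=t$. We
first do this in linear work and logarithmic depth, and then repeat it
to build the tree.

\subsection{Descending $t$ levels}
\myparagraph{One block} Suppose that the sequence $Y$ has at most $2^t$
symbols. Let $R$ be the packed list whose $i$'th entry consists of the
first $t$ bits of $Y[i]$ followed by the number $i$ written in $t$ bits.
Since $R[i]$ and $Y[i]$ agree in their first $t$ bits,
\begin{itemize}
\item for $|u|<t$, we have $B(R_u)=B(Y_u)$; and
\item for $|u|=t$, the list $R_u$ consists of the positions of the
symbols of $Y$ that begin with $u$, in increasing order.
\end{itemize}
So we descend from $Y$ in three steps.
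\begin{enumerate}
\item Form $R$ by Lemma~\ref{lem:concat}.
\item For $\ell=0,\ldots,t-1$, split all of the lists $R_u$ with
$|u|=\ell$ in parallel.
\item For all $u$ with $|u|=t$, obtain $Y_u$ by replacing each entry $i$
of $R_u$ with $Y[i]$, less its first $t$ bits.
\end{enumerate}
For example, if $t=2$ and $Y=(110,011,111,000)$, then
$R=(11\,00,\ 01\,01,\ 11\,10,\ 00\,11)$. Splitting gives
$R_1=(1\,00,\ 1\,10)$ and then $R_{11}=(00,10)$, so $Y_{11}$ is read
from $Y[0]$ and $Y[2]$.

Steps 1 and 3 take $O(2^t)$ work and $O(t)$ depth. Iteration $\ell$ of
Step~2 splits $2^\ell$ lists that have at most $2^t$ entries in all.
Each entry has $2t-\ell$ bits, and $2\le2t-\ell\le w$. By
Lemma~\ref{lem:split}, the iteration takes $O(2^\ell+2^tt/\log n)$ work
and $O(t)$ depth. This includes allocation, which is done within the
block by prefix sums over $2^\ell$ sizes. As $t^2=O(\log n)$, the whole
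block takes
\[
O(2^t+2^tt^2/\log n)=O(2^t)\ \text{work}\qquad\text{and}\qquad
O(t^2)=O(\log n)\ \text{depth}.
\]

\myparagraph{Many blocks} Now let $X$ have any length $m\le n$. We cut
it into $K=\lfloor m/2^t\rfloor+1$ blocks $Y^1,\ldots,Y^K$ of at most
$2^t$ symbols, and descend from all of them in parallel in $O(2^tK)$
work. By~\eqref{eq:basic},
\[
B(X_u)=B(Y^1_u)\cdots B(Y^K_u)\quad(|u|<t),\qquad
X_u=Y^1_u\cdots Y^K_u\quad(|u|=t).
\]
These are fewer than $2^{t+1}$ independent concatenations of $K$ pieces
each. Those of the first kind produce $mt$ bits in total, and those of
the second kind produce $m$ words. By Lemma~\ref{lem:concat} they take
$O(2^tK+m)$ work and $O(\log n)$ depth. Since $2^tK\le m+2^t$, we
arrive at the main lemma.

\begin{lemma}\label{lem:descend}
For $1\le t\le\tau$, descending $t$ levels from a sequence of length
$m\le n$ takes $O(m+2^t)$ work and $O(\log n)$ depth.
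\end{lemma}

\subsection{Building the tree}
The algorithm has one round for each level $\ell=0,\tau,2\tau,\ldots$
less than $h$. The round starts with the sequences $S_v$ for $|v|=\ell$,
and descends $t=\min(\tau,h-\ell)$ levels from all of them in parallel.
Because $(S_v)_u=S_{vu}$, this produces the bitstrings on levels
$\ell,\ldots,\ell+t-1$ and the input of the next round. The $2^\ell$
sequences have total length $n$, so by Lemma~\ref{lem:descend} the round
takes $O(n+2^{\ell+t})=O(n)$ work and $O(\log n)$ depth. There are
$\lceil h/\tau\rceil=\lceil\log\sigma/\tau\rceil\le\lambda$ rounds.

To support queries, we concatenate the bitstrings of all nodes into one
string $D$ of length $nh$, record at each node its offset in $D$, and
build the rank/select structure of Theorem~\ref{thm:rs} on $D$. This
takes $O(n)$ work and $O(\log n)$ depth, and the structure and its
tables occupy $o(nh)$ bits. If node $u$ has offset $p$ and
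$z=\rank_c(D,p-1)$, then
\begin{align*}
\rank_c(B(S_u),i)&=\rank_c(D,p+i)-z,\\
\select_c(B(S_u),i)&=\select_c(D,z+i)-p.
\end{align*}
(One can instead apply Theorem~\ref{thm:rs} at each non-empty node
separately. That adds $O(1)$ work and $O(1)$ words per node, as the
pointers already do.)

Each round, and the final step, needs $O(n)$ words of memory. Between
rounds we keep only the tables, the current sequences, and the finished
bitstrings, which also fit in $O(n)$ words. This completes the proof of
our main result.

\begin{theorem}\label{thm:main}
Let $2\le\sigma\le n$. With $\Theta(\log n)$-bit words and concurrent
reads, the balanced binary wavelet tree of a sequence of length $n$ over
$[0,\ldots,\sigma-1]$, including its succinct rank/select structures,
can be built deterministically in
$O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$ work and
$O(\log n\lceil\log\sigma/\sqrt{\log n}\rceil)$ depth, using
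$O(n\log n)$ bits of working space.
\end{theorem}

To compare this with~\cite{Shun}, note that
\[
\lambda\le\bigl\lceil\sqrt{\log\log n}\,\bigr\rceil
\Bigl\lceil\frac{\log\sigma}{\sqrt{\log n\log\log n}}\Bigr\rceil,
\qquad \lambda\le\lceil\log\sigma\rceil,
\qquad \ln n\le n^\epsilon/\epsilon .
\]
The first two inequalities give part (a) below, and the third gives
part (b). Neither part needs randomization or super-linear space.

\begin{corollary}[{Shun~\cite[Theorem 4.1]{Shun}}]
In the setting of Theorem~\ref{thm:main}, the wavelet tree can be built
\begin{itemize}
\item[(a)] in
$O(n\log\log n\lceil\log\sigma/\sqrt{\log n\log\log n}\rceil)$ work and
$O(\log n\log\sigma)$ depth;
\item[(b)] in $O((n/\epsilon)\lceil\log\sigma/\sqrt{\log n}\rceil)$ work
and $O((n^\epsilon/\epsilon)\lceil\log\sigma/\sqrt{\log n}\rceil)$
depth, for every constant $0<\epsilon<1$.
\end{itemize}
\end{corollary}

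Moreover, $\lambda\log n\le\log n+\log\sigma\sqrt{\log n}
=O(\log n+\log^2\sigma)$. Theorem~\ref{thm:main} therefore also meets
the depth bounds $O(\sigma+\log n)$ and
$O((\sigma^\epsilon/\epsilon)\lambda+\log n)$ of the two work-efficient
domain-decomposition algorithms in~\cite{Shun}.

\section{Parallel Construction of Rank/Select Structures}\label{sec:rs}
Let $A$ be a packed bitstring of length $N$, where $1\le N\le n^2$, and
let $M=\lceil N/w\rceil$. We pad $A$ with $0$'s and view it as $M$
chunks $A^0,\ldots,A^{M-1}$ of $w$ bits. Table lookup answers rank and
select inside a chunk. Our aim is to extend this to all of $A$ with
$O(1)$ work and $O(\log w)$ extra bits per chunk.

\myparagraph{Non-decreasing sequences} Consider a non-decreasing
sequence of at most $M+1$ integers in $[0,Mw]$. We store it in a
variable-width form of Jacobson's two-level directory~\cite{Jacobson}.
Cut it into groups of $w$ entries, the last possibly shorter. In a group
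whose last and first entries differ by $\Delta$, write every entry as
its difference from the first, using $\lceil\log(1+\Delta)\rceil$ bits.
All of these differences are concatenated. Each group keeps a header
with its first entry, its width, and the position of its differences, so
any entry can be read in constant work.

The headers take $O((1+M/w)\log n)=O(M+\log n)$ bits. Since
$1+\Delta\le w^2(1+\Delta/w^2)$, the width of a group is at most
$1+2\log w+2\Delta/w^2$. The values $\Delta$ sum to at most $Mw$, and so
the differences take at most
\[
(M+1)(1+2\log w)+w\cdot 2Mw/w^2=O(M\log w)
\]
bits. A width is the bit length of $\Delta$, found by $O(1)$ table
lookups. The positions come from a prefix sum, and the packing from
Lemma~\ref{lem:concat}. In summary:

\begin{lemma}\label{lem:mono}
A non-decreasing sequence of at most $M+1$ integers in $[0,Mw]$ can be
stored in $O(M\log w+\log n)$ bits with constant-work access. Given the
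lookup tables, this takes $O(M)$ work and $O(\log n)$ depth.
\end{lemma}

\myparagraph{Rank} Look up the number $c_j$ of $1$'s in each $A^j$,
compute the prefix sums $r_j=c_0+\cdots+c_{j-1}$, and store them by
Lemma~\ref{lem:mono}. Then
\[
\rank_1(A,i)=r_j+\rank_1(A^j,i-jw),\qquad\text{where } j=\lfloor i/w\rfloor,
\]
and $\rank_0(A,i)=i+1-\rank_1(A,i)$.

\myparagraph{Select} Let $e_1<e_2<\cdots$ be the indices $j$ with
$c_j>0$. We list them by a prefix sum and store them by
Lemma~\ref{lem:mono}. For each of these $j$ in order, write a $1$
followed by $c_j-1$ zeros. Let $C$ be the concatenation of these pieces
(Lemma~\ref{lem:concat}), padded with $0$'s to length $Mw$, and build
the rank structure above on $C$. If the $i$'th $1$ of $A$ lies in chunk
$e_q$, then position $i-1$ of $C$ lies in the $q$'th piece. Hence
$q=\rank_1(C,i-1)$, and
\[
\select_1(A,i)=jw+\select_1(A^j,i-r_j),\qquad\text{where } j=e_q .
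\]

The string $C$ is too long to keep, but it has at most $M$ ones, and a
rank query reads only one of its $M$ chunks. So we compress it chunk by
chunk, in the spirit of Raman et al.~\cite{RRS}. A chunk with $d$ ones
is coded by the list of their positions in the chunk if
$d\lceil\log w\rceil<w$, and by itself otherwise. The code has
$\min(w,d\lceil\log w\rceil)$ bits and its length tells which form was
used, so coding and decoding are table lookups. We concatenate the
codes, which take at most $M\lceil\log w\rceil$ bits, and store their
$M+1$ boundaries by Lemma~\ref{lem:mono}. Any chunk of $C$ can now be
recovered in constant work, and $C$ is discarded.

For $\select_0$ we repeat the construction, complementing each chunk of
$A$ as it is read. The padding comes after all true positions and does
not affect the answers.

Altogether we have made $O(M)$ table lookups and a constant number of
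calls to prefix sum and to Lemmas~\ref{lem:concat} and~\ref{lem:mono},
each call taking $O(M)$ work and $O(\log n)$ depth. This establishes the
result used in Section~\ref{sec:wt}.

\begin{theorem}\label{thm:rs}
In the model of Section~\ref{sec:prelims}, and given its shared lookup
tables, a packed bitstring of length $1\le N\le n^2$ can be equipped
with constant-work rank and select in $O(1+N/\log n)$ work and
$O(\log n)$ depth. The structure takes $O(\log n+N\log\log n/\log n)$
bits in addition to the bitstring and the tables.
\end{theorem}

The tables cost $o(n/\log n)$ work and bits, so the case $N=n$ also
gives~\cite[Theorem~5.1]{Shun}.

\section{Conclusion}
Once each symbol is tagged with its position in a short block, the
splits that compute the bitstrings of a wavelet tree also route the
symbols. This removes the sorting subroutine from the construction
in~\cite{Shun}, and gives $O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$
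work and $O(\log^{3/2}n)$ depth for every $2\le\sigma\le n$. Our working
space is $O(n\log n)$ bits, the bound stated for the sorting-based
algorithm of~\cite{Shun}. We have not tried to reduce it to the
$O(n\log\sigma)$ bits that suffice sequentially.

\end{document}
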